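\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb, booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks

\newcommand{\tran}{\mathsf{T}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\zij}{Z_{ij}}
\newcommand{\nid}{N_{i\bullet}}
\newcommand{\nrd}{N_{r\bullet}}
\newcommand{\ndj}{N_{\bullet j}}
\newcommand{\nds}{N_{\bullet s}}
\newcommand{\tid}{T_{i\bullet}}
\newcommand{\tdj}{T_{\bullet j}}
\newcommand{\zzt}{(ZZ^\tran)}
\newcommand{\ztz}{(Z^\tran Z)}
\newcommand{\ssa}{\sigma^2_A}
\newcommand{\ssb}{\sigma^2_B}
\newcommand{\sse}{\sigma^2_E}
\newcommand{\fpa}{\sigma^4_A}
\newcommand{\fpb}{\sigma^4_B}
\newcommand{\fpe}{\sigma^4_E}
\newcommand{\ssah}{\hat\sigma^2_A}
\newcommand{\ssbh}{\hat\sigma^2_B}
\newcommand{\sseh}{\hat\sigma^2_E}

\newtheorem{thm}{Theorem}[section]
\newtheorem{model}{Model}

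\title{A short derivation of the moment covariances\\
in unbalanced crossed random effects models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variance components of a two-factor crossed model can be estimated in
linear time from three sums of squares. Gao and Owen found the exact
covariance matrix of those sums, for any pattern of observations and any
effects with finite fourth moments. Their proof evaluates $28$ sums, each
over six to eight indices.

We give a short, self-contained proof of the same theorem. Products of two
random effects are uncorrelated, and their coefficients in the sums of
squares can be read off by inspection. Each term of the theorem is then an
inner product of two entries in one line of a table. The table also shows
that the accompanying asymptotic formulas need correction, and we prove a
corrected version.
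\end{abstract}

\section{Introduction}

When customers rate products, two ratings are correlated if they share
either a customer or a product. Such data sets are large and most of their
cells are empty, which makes likelihood methods expensive and moment methods
attractive. \citet{GO16} study moment estimates in the following setting.

\begin{model}
For rows $i$ and columns $j$,
\begin{align}\label{eq:model}
Y_{ij}=\mu+a_i+b_j+e_{ij},
\end{align}
where all of the $a_i$, $b_j$ and $e_{ij}$ are independent, with mean zero
and finite fourth moments. Within each of these three families the variables
share one distribution. The variances are $\ssa$, $\ssb$, $\sse$ and the
excess kurtoses are $\kappa_A$, $\kappa_B$, $\kappa_E$.
\end{model}

Their estimate of $\theta=(\ssa,\ssb,\sse)^\tran$ is a linear function of
three statistics $U_a$, $U_b$ and $U_e$, which measure variation within rows,
within columns and overall. Their main result, Theorem~4.1, gives the exact
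covariance matrix of these statistics. Both their computable variance
estimates and their asymptotic formulas rest on it. Our theorem numbers and
comments for that paper refer to its arXiv version.

Their proof begins with $\e((Y_{ij}-Y_{i'j'})^2(Y_{rs}-Y_{r's'})^2)$, whose
value depends on which of the eight indices coincide. After using symmetry it
has $5+12+4+7=28$ sums to evaluate, and several of those split into four or
sixteen pieces. Much of the total cancels when the products of means are
subtracted at the end.

Our goal is to reach the same theorem without that calculation. We expand
each statistic in products of two \emph{effects}, instead of differences of
two observations. Distinct products are uncorrelated, so no overlap patterns
have to be counted and the means never enter. What is left is one table of
coefficients. We sum it using two facts: the formula for the square of a sum,
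and the fact that deviations from an average add to zero.

The paper proceeds in this order. Section~\ref{sec:notation} fixes notation.
Section~\ref{sec:results} states the exact formulas and then examines the
asymptotic ones. Section~\ref{sec:conclusion} has closing remarks. The proofs
are in the appendix, where Section~\ref{sec:proofexact} contains the whole
proof of the main theorem. Before starting we describe the related
literature.

The three statistics correspond to Method~I of \citet{H53}. For Gaussian
effects, \citet{S56,S58} found sampling variances of such estimates in
unbalanced one-way and two-way layouts by matrix methods. Without normality,
\citet{T56,T57} treated balanced designs and the unbalanced one-way layout.

The orthogonality that we use is classical. It is the quadratic case of the
decomposition associated with \citet{H48}. The identity~\eqref{eq:cov} that
it yields is equivalent to the usual covariance formula for quadratic forms,
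a trace plus a kurtosis correction; see \citet{RK88} or \citet{DE17}. We
claim no novelty for that identity, and we include its brief proof.

The trace formula offers another route to the theorem, though we know of no
published derivation along it. One would write the statistics as
$Y^\tran QY$ and expand $\mathrm{tr}(Q\Sigma Q'\Sigma)$, where
$\Sigma=\var(Y)$ is a sum of three matrices, into traces of fourfold
products. The kurtosis correction needs a separate calculation of diagonal
terms, and these must then be removed from the traces to reach the stated
formulas. The arrangement here needs no matrix products and no recombination.
Every coefficient is found once, and every nonzero sum that we compute is a
term of the answer.

\section{Notation and assumptions}\label{sec:notation}

We keep the notation of \citet{GO16}. Put $\zij=1$ when $Y_{ij}$ is observed
and $\zij=0$ when it is not. The matrix $Z$ is fixed and arbitrary, subject to
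$1\le N<\infty$ for $N=\sum_{ij}\zij$. Row $i$ holds $\nid=\sum_j\zij$
observations and column $j$ holds $\ndj=\sum_i\zij$. The indices $i,r$ range
over the $R$ nonempty rows and $j,s$ range over the $C$ nonempty columns.
Thus $\sum_{ij}\zij(1-\nid^{-1})=N-R$. We also need
\[
\zzt_{ir}=\sum_j\zij Z_{rj},\quad
\ztz_{js}=\sum_i\zij Z_{is},\quad
\tid=\sum_j\zij\ndj,\quad
\tdj=\sum_i\zij\nid .
\]

The kurtoses appear only through
\[
v_A=\fpa(\kappa_A+2),\qquad v_B=\fpb(\kappa_B+2),\qquad
v_E=\fpe(\kappa_E+2),
\]
which are the variances of $a_i^2$, $b_j^2$ and $e_{ij}^2$. A variance
component may be zero, and then the corresponding $v$ is zero too. By
\emph{transposing} we mean exchanging rows with columns and $A$ with $B$.

\section{Variances of the moment estimates}\label{sec:results}

\subsection{The three $U$-statistics}

The statistics in question are
\begin{align}\label{eq:ustats}
\begin{split}
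U_a&=\frac12\sum_{ijs}\nid^{-1}\zij Z_{is}(Y_{ij}-Y_{is})^2,\\
U_b&=\frac12\sum_{ijr}\ndj^{-1}\zij Z_{rj}(Y_{ij}-Y_{rj})^2,
\quad\text{and}\\
U_e&=\frac12\sum_{ijrs}\zij Z_{rs}(Y_{ij}-Y_{rs})^2 .
\end{split}
\end{align}
Transposing exchanges $U_a$ with $U_b$ and leaves $U_e$ unchanged.

\subsection{Exact variances and covariances}

The main theorem is Theorem~4.1 of \citet{GO16}, which we state in full.

\begin{thm}\label{thm:exact}
Under model~\eqref{eq:model}, for every observation pattern $Z$,
\begin{align}
\var(U_a)&=v_B\sum_{ir}\zzt_{ir}(1-\nid^{-1})(1-\nrd^{-1})
 +2\fpb\sum_{ir}\frac{\zzt_{ir}(\zzt_{ir}-1)}{\nid\nrd}\notag\\
&\quad+v_E\sum_i\nid(1-\nid^{-1})^2+2\fpe\sum_i(1-\nid^{-1})
 +4\ssb\sse(N-R),\label{eq:aa}\\[1ex]
\var(U_b)&=v_A\sum_{js}\ztz_{js}(1-\ndj^{-1})(1-\nds^{-1})
 +2\fpa\sum_{js}\frac{\ztz_{js}(\ztz_{js}-1)}{\ndj\nds}\notag\\
&\quad+v_E\sum_j\ndj(1-\ndj^{-1})^2+2\fpe\sum_j(1-\ndj^{-1})
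 +4\ssa\sse(N-C),\label{eq:bb}\\[1ex]
\var(U_e)&=v_A\sum_i\nid^2(N-\nid)^2
 +2\fpa\Bigl(\Bigl(\sum_i\nid^2\Bigr)^2-\sum_i\nid^4\Bigr)\notag\\
&\quad+v_B\sum_j\ndj^2(N-\ndj)^2
 +2\fpb\Bigl(\Bigl(\sum_j\ndj^2\Bigr)^2-\sum_j\ndj^4\Bigr)\notag\\
&\quad+v_EN(N-1)^2+2\fpe N(N-1)\notag\\
&\quad+4\ssa\sse\Bigl(N^3-N\sum_i\nid^2\Bigr)
 +4\ssb\sse\Bigl(N^3-N\sum_j\ndj^2\Bigr)\notag\\
&\quad+4\ssa\ssb\Bigl(N^3-2N\sum_{ij}\zij\nid\ndj
 +\sum_{ij}\nid^2\ndj^2\Bigr),\label{eq:ee}
\end{align}
and
\begin{align}
\cov(U_a,U_b)&=v_E\sum_{ij}\zij(1-\nid^{-1})(1-\ndj^{-1}),
 \label{eq:ab}\\[1ex]
\cov(U_a,U_e)&=v_B\sum_{ij}\zij(1-\nid^{-1})\ndj(N-\ndj)
 +2\fpb\sum_i\nid^{-1}\Bigl(\tid^2-\sum_j\zij\ndj^2\Bigr)\notag\\
&\quad+v_E(N-R)(N-1)+2\fpe(N-R)+4\ssb\sse N(N-R),\label{eq:ae}\\[1ex]
\cov(U_b,U_e)&=v_A\sum_{ij}\zij(1-\ndj^{-1})\nid(N-\nid)
 +2\fpa\sum_j\ndj^{-1}\Bigl(\tdj^2-\sum_i\zij\nid^2\Bigr)\notag\\
&\quad+v_E(N-C)(N-1)+2\fpe(N-C)+4\ssa\sse N(N-C).\label{eq:be}
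\end{align}
\end{thm}
\begin{proof}
The proof is in Section~\ref{sec:proofexact}.
\end{proof}

Every term belongs to one kind of product of effects. For instance, the five
terms of~\eqref{eq:aa} are, in order, the variances of the parts of $U_a$
made from $b_j^2$, $b_jb_s$, $e_{ij}^2$, $e_{ij}e_{rs}$ and $b_se_{ij}$.

\subsection{Asymptotic approximations}\label{sec:asymp}

Nothing in this subsection is needed for Theorem~\ref{thm:exact}. Write
\[
\alpha=\sum_i\nid^2,\quad \beta=\sum_j\ndj^2,\quad
L_a=\sum_{ij}\zij\nid^{-1}\ndj,\quad L_b=\sum_{ij}\zij\nid\ndj^{-1}.
\]
The moment estimate $\hat\theta=(\ssah,\ssbh,\sseh)^\tran$ is defined by
\begin{align}\label{eq:M}
M\hat\theta=\begin{pmatrix}U_a\\U_b\\U_e\end{pmatrix},\quad\text{where}\quad
M=\begin{pmatrix}0&N-R&N-R\\N-C&0&N-C\\
N^2-\alpha&N^2-\beta&N^2-N\end{pmatrix}.
\end{align}
We fix the distributions of the effects, with $v_A,v_B,v_E>0$, and implied
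constants may depend on them. We let $\delta\to0$ along patterns with
\begin{align}
&\max\Bigl(\max_i\nid,\ \max_j\ndj,\ R,\ C\Bigr)\le\delta N,
 \qquad N\le\delta\min(\alpha,\beta),\label{eq:cond1}\\
&L_a\le\delta\beta,\qquad L_b\le\delta\alpha.\label{eq:cond2}
\end{align}

\begin{thm}\label{thm:approx}
Under~\eqref{eq:cond1} and~\eqref{eq:cond2}, the following hold up to factors
of $1+O(\delta)$:
\begin{align*}
\var(U_a)&\doteq v_B\beta,&\var(U_b)&\doteq v_A\alpha,&
\var(U_e)&\doteq N^2(v_A\alpha+v_B\beta),\\
\cov(U_a,U_e)&\doteq v_BN\beta,&\cov(U_b,U_e)&\doteq v_AN\alpha,&
\cov(U_a,U_b)&\doteq v_EN.
\end{align*}
Moreover, entry by entry,
\begin{align}\label{eq:vartheta}
N^2\var(\hat\theta)=\mathrm{diag}(v_A\alpha,\,v_B\beta,\,0)
+O\bigl(\delta(\alpha+\beta)\bigr).
\end{align}
\end{thm}
\begin{proof}
The proof is in Section~\ref{sec:proofapprox}.
\end{proof}

The six approximations are from Theorem~4.2 of \citet{GO16}, but that theorem
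differs from ours in two ways. First, in place of~\eqref{eq:cond2} it assumes
\begin{align}\label{eq:condprinted}
L_a\le\delta\alpha,\qquad L_b\le\delta\beta .
\end{align}
The discussion following it suggests that~\eqref{eq:cond2} was intended.
Second, it asserts that the three estimates are asymptotically uncorrelated,
with variances $v_A\alpha/N^2$, $v_B\beta/N^2$ and $v_E/N$ up to factors of
$1+O(\delta)$. Equation~\eqref{eq:vartheta} confirms the first two variances
when $\alpha$ and $\beta$ have the same order. The general statement does not
hold.

\begin{thm}\label{thm:counter}
There are sequences of patterns satisfying~\eqref{eq:cond1} with $\delta\to0$
of each of the following kinds.
\begin{enumerate}
\item[(i)] Condition~\eqref{eq:condprinted} holds and $\var(U_a)/\beta\to0$.
\item[(ii)] Both~\eqref{eq:cond2} and~\eqref{eq:condprinted} hold, while
$N^2\var(\ssah)/\alpha\to\infty$, $N\var(\sseh)\to\infty$, and the
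correlation of $\ssah$ with $\sseh$ tends to $-1$.
\end{enumerate}
\end{thm}
\begin{proof}
The constructions are in Section~\ref{sec:proofcounter}.
\end{proof}

These examples are consistent with the later bound $O((\alpha+\beta)/N^2)$
that \citet{GO20} give for all three variances.

\section{Conclusion}\label{sec:conclusion}

The covariance matrix of $U_a$, $U_b$ and $U_e$ is the weighted Gram matrix
of the three coefficient columns in Table~\ref{tab:coef}. This view explains
why skewness plays no role, why kurtosis enters only as $\kappa+2$, and why
$\cov(U_a,U_b)$ has a single term.

The assumption of a common distribution within each family serves only to
make the weight constant along each line of the table. If every effect has
its own variance and kurtosis, then~\eqref{eq:cov} still gives the exact
covariances, from the same coefficients.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{sec:proofexact}

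\subsubsection*{Products of effects are uncorrelated}

Let $x$ and $y$ range over the $R+C+N$ effects $a_i$, $b_j$, $e_{ij}$ that
occur in the data. Any two different monomials of degree two in the effects
are uncorrelated. If both are squares, they are independent. Otherwise one of
them is $xy$ with $x\ne y$, and the other omits one of these two effects, say
$x$. Then $\e(x)=0$ factors out of both terms of their covariance.

Now let $U=\sum_{x,y}c(x,y)xy$ and $U'=\sum_{x,y}c'(x,y)xy$, with $c$ and
$c'$ symmetric. For $x\ne y$ the monomial $xy$ has coefficient $2c(x,y)$ in
$U$ and variance $\var(x)\var(y)$. Therefore
\begin{align}\label{eq:cov}
\cov(U,U')=\sum_x\var(x^2)\,c(x,x)c'(x,x)
+2\sum_{x\ne y}\var(x)\var(y)\,c(x,y)c'(x,y),
\end{align}
where the second sum is over ordered pairs.

\subsubsection*{The coefficients}

The mean $\mu$ cancels from every difference in~\eqref{eq:ustats}, and $a_i$
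cancels within row $i$. The identity
$\frac12\sum_{k,l=1}^n(t_k-t_l)^2=n\sum_kt_k^2-(\sum_kt_k)^2$ then gives
\begin{align*}
U_a&=\sum_{ij}\zij(b_j+e_{ij})^2
 -\sum_i\nid^{-1}\Bigl(\sum_j\zij(b_j+e_{ij})\Bigr)^2,\\
U_e&=N\sum_{ij}\zij(a_i+b_j+e_{ij})^2
 -\Bigl(\sum_i\nid a_i+\sum_j\ndj b_j+\sum_{ij}\zij e_{ij}\Bigr)^2 .
\end{align*}
A square $(\sum_x\lambda_xx)^2$ contributes $\lambda_x\lambda_y$ to $c(x,y)$,
so the $U_a$ and $U_e$ columns of Table~\ref{tab:coef} can be read directly
from this display. The $U_b$ column follows by transposing.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\setlength{\tabcolsep}{4.5pt}
\begin{tabular}{llcccc}
\toprule
Line & Product $xy$ & Weight & $U_a$ & $U_b$ & $U_e$\\
\midrule
$1$ & $b_j^2$ & $v_B$
 & $\sum_i\zij(1-\nid^{-1})$ & $0$ & $\ndj(N-\ndj)$\\
$2$ & $b_jb_s$, $j\ne s$ & $2\fpb$
 & $-\sum_i\zij Z_{is}/\nid$ & $0$ & $-\ndj\nds$\\
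$3$ & $e_{ij}^2$ & $v_E$
 & $1-\nid^{-1}$ & $1-\ndj^{-1}$ & $N-1$\\
$4$ & $e_{ij}e_{rs}$, $ij\ne rs$ & $2\fpe$
 & $-1_{i=r}/\nid$ & $-1_{j=s}/\ndj$ & $-1$\\
$5$ & $b_se_{ij}$ & $4\ssb\sse$
 & $1_{j=s}-Z_{is}/\nid$ & $0$ & $N1_{j=s}-\nds$\\
$6$ & $a_ib_j$ & $4\ssa\ssb$
 & $0$ & $0$ & $N\zij-\nid\ndj$\\
\midrule
$1'$ & $a_i^2$ & $v_A$
 & $0$ & $\sum_j\zij(1-\ndj^{-1})$ & $\nid(N-\nid)$\\
$2'$ & $a_ia_r$, $i\ne r$ & $2\fpa$
 & $0$ & $-\sum_j\zij Z_{rj}/\ndj$ & $-\nid\nrd$\\
$5'$ & $a_re_{ij}$ & $4\ssa\sse$
 & $0$ & $1_{i=r}-Z_{rj}/\ndj$ & $N1_{i=r}-\nrd$\\
\bottomrule
\end{tabular}
\caption{\label{tab:coef}
Coefficients $c(x,y)$ and their weights in~\eqref{eq:cov}. Subscripts of $e$
range over observed cells. Lines $2$, $2'$ and $4$ range over ordered pairs.
Lines $5$, $5'$ and $6$ each stand for both orders of $x$ and $y$, which
doubles their weights.}
\end{table}

By~\eqref{eq:cov}, a line contributes to the covariance of two statistics its
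weight times the inner product of their two entries, that is, the product of
those entries summed over the indices of the line.

\subsubsection*{The inner products}

For $U_a$ and $U_b$, only lines 3 and 4 have two nonzero entries. Line 4
contributes nothing, because two different cells cannot share both a row and
a column. Line 3 gives~\eqref{eq:ab}.

For each line let $S_{aa}$, $S_{ae}$ and $S_{ee}$ denote the inner products
for the pairs $(U_a,U_a)$, $(U_a,U_e)$ and $(U_e,U_e)$.

\medskip\noindent\emph{Line 1.} Multiplying the entries and summing over $j$
gives
\begin{gather*}
S_{aa}=\sum_{ir}\zzt_{ir}(1-\nid^{-1})(1-\nrd^{-1}),\\
S_{ae}=\sum_{ij}\zij(1-\nid^{-1})\ndj(N-\ndj),\qquad
S_{ee}=\sum_j\ndj^2(N-\ndj)^2 .
\end{gather*}

\noindent\emph{Line 2.} Use
$\sum_{j\ne s}t_jt_s=(\sum_jt_j)^2-\sum_jt_j^2$ with $t_j=\zij Z_{rj}$,
$t_j=\zij\ndj$ and $t_j=\ndj^2$ in turn:
\begin{gather*}
S_{aa}=\sum_{ir}\frac{\zzt_{ir}^2-\zzt_{ir}}{\nid\nrd},\\
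S_{ae}=\sum_i\nid^{-1}\Bigl(\tid^2-\sum_j\zij\ndj^2\Bigr),\qquad
S_{ee}=\Bigl(\sum_j\ndj^2\Bigr)^2-\sum_j\ndj^4 .
\end{gather*}

\noindent\emph{Line 3.} Row $i$ has $\nid$ observed cells, so
\[
S_{aa}=\sum_i\nid(1-\nid^{-1})^2,\qquad S_{ae}=(N-R)(N-1),\qquad
S_{ee}=N(N-1)^2 .
\]

\noindent\emph{Line 4.} Row $i$ has $\nid(\nid-1)$ ordered pairs of different
observed cells, so
\[
S_{aa}=\sum_i(1-\nid^{-1}),\qquad S_{ae}=N-R,\qquad S_{ee}=N(N-1).
\]

\noindent\emph{Line 5.} Fix $s$. The $U_a$ entry sums to zero over the
observed cells of each row, and the $U_e$ entry sums to zero over all
observed cells. In each of the three products we may therefore drop the term
$Z_{is}/\nid$ or $\nds$ from the second factor, leaving $1_{j=s}$ or
$N1_{j=s}$. Summing over $s$ now puts $s=j$ in the first factor:
\begin{gather*}
S_{aa}=\sum_{ij}\zij(1-\nid^{-1})=N-R,\qquad S_{ae}=N(N-R),\\
S_{ee}=N\sum_{ij}\zij(N-\ndj)=N^3-N\sum_j\ndj^2 .
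\end{gather*}

\noindent\emph{Line 6.} Here $S_{aa}=S_{ae}=0$ and
\[
S_{ee}=\sum_{ij}(N\zij-\nid\ndj)^2
=N^3-2N\sum_{ij}\zij\nid\ndj+\sum_{ij}\nid^2\ndj^2 .
\]

In lines $1'$, $2'$ and $5'$ we have $S_{aa}=S_{ae}=0$, and $S_{ee}$ is the
transpose of its value in lines 1, 2 and 5. With their weights attached, the
values of $S_{aa}$, $S_{ae}$ and $S_{ee}$ are exactly the terms
of~\eqref{eq:aa}, \eqref{eq:ae} and~\eqref{eq:ee}, respectively.
Transposing~\eqref{eq:aa} and~\eqref{eq:ae} gives~\eqref{eq:bb}
and~\eqref{eq:be}. \qed

\subsection{Proof of Theorem~\ref{thm:approx}}\label{sec:proofapprox}

Like \citet{GO16}, we pick out the leading terms of the exact formulas.
Condition~\eqref{eq:cond1} gives $\alpha,\beta\le\delta N^2$.

Let $d_j$ be the $U_a$ entry in line 1. Then $0\le d_j\le\ndj$ and
$\sum_j\ndj(\ndj-d_j)=L_a$, so
\[
\beta\ge\sum_j\ndj d_j\ge\sum_jd_j^2\ge\beta-2L_a\ge(1-2\delta)\beta .
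\]
The $U_e$ entry lies between $(1-\delta)N\ndj$ and $N\ndj$. Hence in line 1
the sums $S_{aa}$, $S_{ae}$ and $S_{ee}$ are $\beta$, $N\beta$ and
$N^2\beta$, up to factors of $1+O(\delta)$. Likewise
$S_{ee}=N^2\alpha(1+O(\delta))$ in line $1'$.

All the other inner products are nonnegative and of smaller order. In line 2,
the bounds $\zzt_{ir}\le\nrd$ and $\tid\le\delta N\nid$ give
\[
S_{aa}\le\sum_{ir}\nid^{-1}\zzt_{ir}=L_a\le\delta\beta,\qquad
S_{ae}\le\delta N\sum_i\tid=\delta N\beta .
\]
In lines 3 to 5, $S_{aa}\le N\le\delta\beta$ and
$S_{ae}\le N^2\le\delta N\beta$. Outside lines $1$ and $1'$,
$S_{ee}\le(\alpha+\beta)^2+N^3\le3\delta N^2(\alpha+\beta)$. The sum
in~\eqref{eq:ab} lies between $N-R-C$ and $N$. These bounds and their
transposes prove the six approximations.

Now put $W=(U_a/N,U_b/N,U_e/N^2)^\tran$, $p=(0,1,1)^\tran$ and
$q=(1,0,1)^\tran$. Since $N\le\delta\alpha$, the approximations give
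\[
N^2\var(W)=v_A\alpha\,pp^\tran+v_B\beta\,qq^\tran
+O\bigl(\delta(\alpha+\beta)\bigr).
\]
Dividing the rows of~\eqref{eq:M} by $N$, $N$ and $N^2$ yields
$(M_0+O(\delta))\hat\theta=W$, where $M_0$ is the invertible matrix with
columns $p$, $q$ and $(1,1,1)^\tran$. Thus
$\hat\theta=(M_0^{-1}+O(\delta))W$, with a nonrandom error matrix. Because
$M_0^{-1}p$ and $M_0^{-1}q$ are the first two coordinate vectors,
\eqref{eq:vartheta} follows. \qed

\subsection{Proof of Theorem~\ref{thm:counter}}\label{sec:proofcounter}

In both examples the integer $m$ tends to infinity and $\delta=2/m$.

For (i), take a fully observed block with $m^3$ rows and $m^5$ columns. Add
one more column, observed in $m^6$ new rows. Then $N=m^8+m^6$ and
\[
\alpha=m^{13}+m^6,\quad \beta=m^{12}+m^{11},\quad
L_a=m^{12}+m^6,\quad L_b=m^{10}+1 .
\]
All of $R$, $C$, $\nid$ and $\ndj$ are at most $2m^6$, so~\eqref{eq:cond1}
and~\eqref{eq:condprinted} hold. Rows with one observation add nothing to
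$U_a$. Applying~\eqref{eq:aa} to the block alone gives
$\var(U_a)=O(m^{11})=o(\beta)$.

For (ii), take a fully observed block with $P=m^7$ rows and $Q=m^4$ columns.
Add $h=m^{10}$ observations, each in a new row and a new column. Then
$N=PQ+h$, $R=P+h$, $C=Q+h$ and
\[
\alpha=PQ^2+h,\quad \beta=P^2Q+h,\quad L_a=P^2+h,\quad L_b=Q^2+h .
\]
Condition~\eqref{eq:cond1} holds, and
$\max(L_a,L_b)\le2m^{14}\le\delta\min(\alpha,\beta)$ gives
both~\eqref{eq:cond2} and~\eqref{eq:condprinted}.

The three estimates are themselves quadratic forms in the effects. For a
column $j$ of the block, let $t=(t_A,t_B,t_E)^\tran$ hold their coefficients
of $b_j^2$. By~\eqref{eq:M} and line 1 of Table~\ref{tab:coef},
\[
Mt=\bigl((N-R)/Q,\ 0,\ P(N-P)\bigr)^\tran .
\]
The first two equations give $t_E=-t_A$ and $t_B=t_A+1/Q$. The third becomes
\[
(N^2-\alpha-\beta+N)\,t_A=P(N-P)-\frac{N^2-\beta}{Q}=-\frac{h(N-1)}{Q},
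\]
so $t_A\sim-m^{-5}$. When $U=U'$, every term in~\eqref{eq:cov} is
nonnegative. Keeping only the terms for these $Q$ squares shows that
$\var(\ssah)$ and $\var(\sseh)$ are both at least $Qv_Bt_A^2\sim v_Bm^{-6}$.
In comparison, $\alpha/N^2\sim m^{-7}$ and $1/N\sim m^{-11}$, which proves
the two claims about variances.

Finally, $\ssah+\sseh=U_b/(N-C)$ by~\eqref{eq:M}, and this has variance
$O(m^{-7})$ by Theorem~\ref{thm:approx}. The variance of the sum is
negligible compared with that of either summand, so their correlation tends
to $-1$. \qed

\end{document}
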